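\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\f}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\side}[1]{\langle #1\rangle}
\newcommand{\pen}{\mathrm{pen}}

\title{Level set estimation from incoherent projection measurements: Minimax lower bounds and matching designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many imaging systems must locate a level set of a function from $K$ linear projections of its $N$ pixels. The guarantee of Krishnamurthy, Bajwa and Willett for this problem favors tight frames of small coherence, and they left lower bounds open. This paper determines, up to powers of $\log N$, the smallest minimax risk over their box-counting class that can be achieved by a fixed, nearly tight frame with unit-norm columns and coherence at most $\mu$. The result assumes $N\gtrsim K\log N$, $\mu\ge K/N$ and $\mu\gtrsim(\log N)/\sqrt K$. For images and noiseless data the answer is $(\mu K)^{-\kappa/2}$, where $\kappa$ measures regularity near the boundary. Incoherence is therefore harmful in this setting: near the Welch bound, $K$ projections are worth only $\sqrt K$ local averages, whatever the estimator. In dimension $d\ge3$ a different exponent appears when $\kappa<(d+2)/4$. It is attained by adding sparse random masks to local averages and running a linear-time tree estimator. Under analogous conditions we also obtain the sharp rate when a restricted isometry property replaces the coherence constraint.
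\end{abstract}

\section{Introduction}
The $\gamma$-level set of a function $f$ on $[0,1]^d$ is the region $S^*=\{x:f(x)>\gamma\}$. In tomography, interferometry and compressive imaging it has to be inferred from projections $y=A\f+\text{noise}$, where $\f$ lists $N$ pixel values and $A$ has $K<N$ rows. Krishnamurthy, Bajwa and Willett \cite{kbw} proposed a fast estimator that does not reconstruct $\f$. For a given $A$ with unit-norm columns, their Theorem~2 bounds its expected excess risk by a multiple of
\begin{equation}\label{eq:kbw}
\left(\frac{\|A\|^2\log N}{N}\right)^{\frac{\kappa}{2\kappa+d-2}}+\mu(A)\|\f\|_1 .
\end{equation}
Here $\|A\|$ is the spectral norm and the coherence $\mu(A)$ is the largest absolute inner product between two distinct columns. They note that no meaningful lower bound is known.

The bound \eqref{eq:kbw} recommends the usual matrices of compressed sensing. Tight frames minimize $\|A\|$, and among them one should make $\mu(A)$ as small as the Welch bound \cite{welch} permits. We ask how well such matrices can perform with the best estimator. It turns out that the best achievable risk \emph{increases} as the coherence constraint is tightened, and we find the exact tradeoff in a wide range of parameters.

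\subsection{Problem formulation}
We take $d\ge2$, $\gamma=0$ and $|f|\le1$. A \emph{level-$j$ cube} is a dyadic subcube of $[0,1]^d$ of side $2^{-j}$. Let $N$ be a power of $2^d$. The \emph{pixels} are the dyadic cubes of volume $1/N$, and $\f\in\mathbb R^N$ holds the averages of $f$ over them. We observe
\[
y=A\f+\sigma n,\qquad n\sim\mathcal N(0,I_K),\qquad 0\le\sigma\le1 .
\]
The loss of a set $S$, which is half of its excess risk, is
\[
\varepsilon(S,f)=\int_{S\triangle S^*}|f|=\int_{S^*}f-\int_S f .
\]
Fix $1\le\kappa<\infty$, $c_1\ge4^d$ and $c_2>0$. The box-counting class $\cD$ of \cite{kbw,wn}, stated here at dyadic scales, consists of the measurable $f$ with $|f|\le1$ such that for every $j\ge0$:
\begin{enumerate}
\item[(a)] $\partial S^*$ meets at most $c_12^{j(d-1)}$ closed level-$j$ cubes;
\item[(b)] the union $S_j^*$ of the level-$j$ cubes that lie more than half in $S^*$ satisfies $\varepsilon(S_j^*,f)\le c_22^{-j\kappa}$.
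\end{enumerate}
As in \eqref{eq:kbw}, the matrix is fixed and the guarantee must hold for all $f$. The minimax risk of $A$ is
\[
\cR(A)=\inf_{\widehat S}\sup_{f\in\cD}\E\,\varepsilon(\widehat S(y),f).
\]

We call $A\in\mathbb R^{K\times N}$ \emph{nearly tight} if its columns have unit norm and
\begin{equation}\label{eq:tight}
\frac{N}{2K}I\preceq AA^T\preceq\frac{2N}{K}I .
\end{equation}
For $0<\mu\le1$ we consider two families of nearly tight matrices, indexed by $a\in\{1/2,1\}$:
\begin{itemize}
\item $\cA_{1/2}(\mu)$ contains those with $\mu(A)\le\mu$.
\item $\cA_1(\mu)$, for an integer $s=1/\mu$, contains those with the restricted isometry property (RIP) of order $s$, meaning that $\frac12\|x\|_2^2\le\|Ax\|_2^2\le\frac32\|x\|_2^2$ for all $s$-sparse $x$.
\end{itemize}
If $K<N$ and the family is nonempty, then $\mu K\ge1$. This follows from the Welch bound $\mu(A)^2\ge\frac{N-K}{K(N-1)}$ in the first case and from $s\le K$ in the second.

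Throughout, $L=\log N$, and $\one_Q\in\mathbb R^N$ is the indicator of the pixels in a cube $Q$. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $d,\kappa,c_1,c_2$. The constant $C_0$ is sufficiently large.

\section{Our contribution and relation with previous work}
Theorem~\ref{thm:lower} bounds $\cR(A)$ from below for \emph{every} matrix in $\cA_a(\mu)$, and Theorem~\ref{thm:upper} constructs a matrix that attains the bound. For images they give
\begin{equation}\label{eq:images}
\inf_{A\in\cA_{1/2}(\mu)}\cR(A)=\frac{\sigma\sqrt K}{N}+(\mu K)^{-\kappa/2}\qquad(d=2)
\end{equation}
up to powers of $L$, provided $N\ge C_0KL$, $\mu\ge K/N$ and $\mu^2K\ge C_0L^2$. In higher dimensions, and under the RIP, the answer has additional regimes.

\subsection{Previous work on level set estimation}
For direct observations, Willett and Nowak \cite{wn} obtained near-minimax rates with penalized dyadic trees, building on the classifiers of Scott and Nowak \cite{sn}. Our estimator is of their type. Projections were introduced into the problem in \cite{kbw}, and Soni and Haupt \cite{sh} reported better empirical accuracy with a total variation method. The lower bounds for direct observations come from additive noise, and the first term of \eqref{eq:images} follows from the same standard argument. The second term is present without noise. We know of no earlier lower bound for level set estimation in terms of coherence or the RIP.

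\subsection{Relationship with previous work on frames}
Nearly tight frames of small coherence are surveyed in \cite{bcm}. Adcock, Hansen, Poon and Roman \cite{ahpr} argued that uniform incoherence is poorly suited to reconstructing signals with multiscale sparsity. Our signals need not be sparse in any basis, and our bound applies to all decoders.

The main tool is a matrix version of the truncation algorithm that Lyubarskii and Vershynin \cite{lv} use to compute Kashin representations. Their algorithm spreads out the coefficients of one vector. Applied separately to each cube along a boundary, it gives a bound that is not sharp for small $\kappa$. We spread out many vectors at once, at all dyadic scales, and then draw the boundary at random. We also use the known fact that a random part of a matrix controls the remainder up to a ridge term; see \cite{clm}.

\section{Limits of level set estimation from incoherent projections}
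The rates are described by two resolutions. Set
\[
\rho=\frac{ad-1}{2},\qquad \ell(t)=\min\{t,\mu^{-1/(ad)}\},\qquad \psi(t)=t^{\kappa+d-1}\ell(t)^{-\rho}.
\]
Since $0\le\rho\le(d-1)/2$, we have $\psi(ut)\ge u\psi(t)$ for $u\ge1$. The solution of $\psi(t_*)=\mu K$ is
\[
t_*=\min\Big\{(\mu K)^{\frac1{\kappa+d-1-\rho}},\ \big(\mu^{\frac{ad+1}{2ad}}K\big)^{\frac1{\kappa+d-1}}\Big\}.
\]
The resolutions permitted by the matrix and by the noise are
\[
m_*=\max\{(\mu K)^{1/d},t_*\},\qquad m_\sigma=\left(\frac{N^2}{\sigma^2K}\right)^{\frac1{2\kappa+d-2}},
\]
with $m_0=\infty$. When $\mu K\ge1$ we have $1\le m_*^d\le K$, and $m_*=(\mu K)^{1/d}$ whenever $\kappa\ge1+\rho$. The latter condition always holds for $d=2$ and $a=1/2$.

\begin{theorem}[Lower bound for every incoherent frame]\label{thm:lower}
Let $N\ge C_0KL$ and $A\in\cA_a(\mu)$. There is a constant $C$ such that the following hold.
\begin{enumerate}
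\item[(i)] If $\mu\ge K/N$, or if $\kappa\ge(d+1)/2$, then
\[
\cR(A)\gtrsim m_\sigma^{-\kappa}+L^{-C}m_*^{-\kappa}.
\]
\item[(ii)] Without either of these two conditions,
\[
\cR(A)\gtrsim L^{-C}(\mu K)^{-\max\{\kappa,(d+1)/2\}/d}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lower}. Apart from the noise term, it exhibits two functions in $\cD$ that have identical projections and different level sets. For $a=1/2$, the Welch bound makes the condition $\mu\ge K/N$ automatic once $N\ge2K^{3/2}$. Part (ii) shows that if a nearly tight matrix has the RIP of order $K/L^{O(1)}$, as the standard random constructions do, then its minimax risk is at least $L^{-O(1)}$.

The lower inequality in \eqref{eq:tight} cannot be dropped when $\sigma=0$. One could otherwise append tiny multiples of the rows $\one_Q^T$, for about $K$ cubes of one level, to any matrix. This barely changes its coherence or norm, and it gives risk $O(K^{-\kappa/d})$ by (b).

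\subsection{Performance with random projections}
Theorem~\ref{thm:lower} limits the best matrix of a given coherence. A typical matrix does much worse. Changing the signs of columns preserves the coherence, the RIP and $AA^T$, yet it can destroy all uniform guarantees.

\begin{proposition}[Random signs]\label{prop:signs}
Let $N\ge C_0KL$. Let $A$ be either a nearly tight matrix whose columns have been multiplied by independent random signs, or an i.i.d.\ centered Gaussian matrix with normalized columns. With probability at least $1-1/N$ over $A$, the following holds for all $t\in(0,1]$: every estimator has expected loss at least $t/6$ for some $f\in\cD$ with $|f|\le t$.
\end{proposition}

The empty set has loss at most $t$ on these functions. Thus the interference term of \eqref{eq:kbw} and of its Gaussian corollary cannot be replaced by anything of smaller order than $\|\f\|_1/N$. Since it is the worst case over $f$ for a fixed $A$ that fails, this does not conflict with the experiments in \cite{kbw}, where $A$ is drawn independently of the image.

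\section{Performance improvement via masked binning}\label{sec:design}
Suppose that a row has squared norm $N/K$ and is constant on one cube of a partition into $m^d$ cubes. It contributes $m^d/K$ to the inner product of any two columns in that cube. Plain binning therefore stops at $m^d\approx\mu K$. To go further, we keep the constant part of the row small and put the missing energy, with random signs, on a few pixels shared by neighboring cubes. Because $f$ is bounded, those pixels can disturb the measurements only slightly.

\subsection{The measurement matrix}
Let $\nu=\mu/(C_1L^2)$, where $C_1$ is a large constant and $C_0\ge C_1$. Let $j_0$ be the largest integer with $2^{j_0d}\le\nu K$, and let $\ell_j$ be the largest power of two not exceeding $\ell(2^j)$. Call $j>j_0$ a \emph{masked level} if
\begin{equation}\label{eq:masked}
2^{j(\kappa+d-1)}\le\nu K\ell_j^{\rho}.
\end{equation}
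The masked levels form an interval $j_0<j\le q$, with $q=j_0$ if there are none. Put $\beta^2=2^{j_0d}/K\asymp\nu$ and $\alpha=\beta/10$. The matrix has three kinds of rows.
\begin{itemize}
\item \emph{Binning rows.} Each level-$j_0$ cube $Q$ has the row $\beta\one_Q^T$.
\item \emph{Masked rows.} At a masked level $j$, a \emph{group} is a cube $\Gamma$ of level $j-\log_2\ell_j$. It contains $g_j=\ell_j^d$ level-$j$ cubes. Choose a set $T_\Gamma$ of $t_j=\lceil Ng_j^{1-a}/(\nu K)\rceil$ pixels in $\Gamma$, and let $\omega_j^2=N/(Kt_j)$. Each level-$j$ cube $Q\subset\Gamma$ has the row $(\alpha\one_Q+\omega_j\xi_Q)^T$, where $\xi_Q$ has independent random signs on $T_\Gamma$ and vanishes elsewhere.
\item \emph{Filler rows.} The remaining $K'$ rows have entries $\pm w_i/\sqrt{K'}$ in column $i$, with fresh independent signs. The number $w_i$ is chosen to give that column unit norm.
\end{itemize}

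\subsection{The estimator}
We estimate $I_Q=\int_Qf$ for all cubes of level $j\le q$. For $j\le j_0$, let $\widehat I_Q$ be the sum of the binning measurements inside $Q$, divided by $\beta N$. For $j>j_0$, let $\widehat I_Q=y_Q/(\alpha N)$, where $y_Q$ is the measurement from the row of $Q$.

A tree $\cT$ is obtained from $[0,1]^d$ by repeatedly splitting a cube into its $2^d$ children, down to level at most $q$. Let $k_j$ be its number of level-$j$ nodes. With $u_j=\ell_j^{-\rho}/(\nu K)$ and a large constant $C_2$, define
\[
\pen(\cT)=C_2\sum_{j\le j_0}k_j\frac{\sigma\sqrt{KL}}{N2^{jd/2}}
+C_2\sum_{j_0<j\le q}u_j\big(k_j+\ell_j^{d-1}k_{j-\log_2\ell_j}\big).
\]
The estimate $\widehat S$ is the union of leaves that maximizes $\sum_{Q\subset S}\widehat I_Q-\pen(\cT)$, where $\cT$ ranges over trees, $S$ ranges over unions of leaves of $\cT$, and the sum runs over those leaves. The penalty is additive over nodes, so one bottom-up pass finds the maximum.

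\begin{theorem}[Upper bound for masked binning]\label{thm:upper}
Let $N\ge C_0KL$ and $K\ge C_0\mu^{-1/a}L^2$. With positive probability the matrix above belongs to $\cA_a(\mu)$. For any such realization, $\widehat S$ can be computed in $O(K)$ operations and
\[
\sup_{f\in\cD}\E\,\varepsilon(\widehat S,f)\lesssim L^{3/2}m_\sigma^{-\kappa}+L^{2\kappa}m_*^{-\kappa}.
\]
\end{theorem}

The proof is in Section~\ref{sec:upper}. Combining the two theorems gives the sharp rate.

\begin{corollary}[The price of incoherence]\label{cor:sharp}
Assume the hypotheses of Theorem~\ref{thm:upper}, and assume $\mu\ge K/N$ or $\kappa\ge(d+1)/2$. Then, up to powers of $L$,
\[
\inf_{A\in\cA_a(\mu)}\cR(A)=m_\sigma^{-\kappa}+m_*^{-\kappa}.
\]
In particular, for $a=1/2$, $\sigma=0$, $N\ge K^{3/2}$ and $\mu^2K=C_0L^2$, the rate is
\[
K^{-\frac{\kappa}{2d}}\ \text{ if }\kappa\ge\frac{d+2}{4},\qquad
K^{-\frac{2\kappa}{4\kappa+3d-2}}\ \text{ if }\kappa<\frac{d+2}{4}.
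\]
\end{corollary}

For example, take $d=3$ and $\kappa=1$. With no coherence constraint ($\mu=1$) the rate is $K^{-1/3}$. Near the Welch bound, plain binning gives $K^{-1/6}$ and the optimal rate is $K^{-2/11}$. Under the RIP the masks already help for images: with $d=2$ and $\kappa=1$, we get $m_*=\min\{(K/s)^{2/3},K^{1/2}s^{-3/8}\}$.

\section{Proofs of theorems and corollaries}
Corollary~\ref{cor:sharp} follows by substitution, so it remains to prove the two theorems and the proposition. Besides Hoeffding's inequality, we use three published results.
\begin{enumerate}
\item[(T1)] \cite[Theorem 1.1]{tropp} Let $X$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $r$, and let $\lambda_-,\lambda_+$ be the extreme eigenvalues of $\E X$. For $0<\delta<1$, the event $\lambda_{\min}(X)\le(1-\delta)\lambda_-$ has probability at most $Ke^{-\delta^2\lambda_-/(2r)}$, and the event $\lambda_{\max}(X)\ge(1+\delta)\lambda_+$ has probability at most $Ke^{-\delta^2\lambda_+/(3r)}$.
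\item[(T2)] \cite[Theorem 4.4.5]{ver} A $g\times s$ matrix of independent signs has norm at most $C(\sqrt g+\sqrt s+u)$ with probability at least $1-2e^{-u^2}$.
\item[(T3)] \cite[Theorem 5.2]{bddw} If $K'\ge Cs\log N$, a $K'\times N$ matrix of independent entries $\pm1/\sqrt{K'}$ preserves the squared norm of every $s$-sparse vector within the factors $0.9$ and $1.1$, with probability at least $1-2e^{-cK'}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound)}\label{sec:lower}
Let $A_T$ denote the columns of $A$ indexed by $T$. Coherence and the RIP enter only through the following inequality, valid for all $T$ and $g\ge1$:
\begin{equation}\label{eq:kyfan}
\text{sum of the $g$ largest eigenvalues of }A_TA_T^T\ \le\ 2g+2\mu g^a|T| .
\end{equation}
For $a=1/2$, write $A_T^TA_T=I+G$ with $\|G\|_F\le\mu|T|$. By Cauchy--Schwarz the sum is at most $g+\sqrt g\,\mu|T|$. For $a=1$, splitting $T$ into at most $1+\mu|T|$ sets of size at most $s$ gives $\|A_T\|^2\le2+2\mu|T|$, which implies \eqref{eq:kyfan}.

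In this section $m=2^q$, where $q\ge1$ is chosen below and $m^d\le N$. The level-$q$ cubes are called \emph{cells}, and each has $b=N/m^d$ pixels. For a cube $\Gamma$ of level at most $q$, let $\side\Gamma$ be its side length measured in cells. For a matrix $\Phi$ whose columns are indexed by cells, define the norm
\[
\|\Phi\|_\star=\max_{i,\Gamma}\Big(\frac1{\side\Gamma}\sum_{Q\subset\Gamma}\Phi_{iQ}^2\Big)^{1/2}.
\]
We first cancel the projections of many cells by a matrix $\Phi$ with small $\|\Phi\|_\star$. We then find a boundary along which the accumulated cancellation is bounded.

\begin{lemma}[Multiscale Kashin representation]\label{lem:spread}
Let $M$ be a column submatrix of $A$ with $MM^T\succeq\lambda I$ and $\lambda\ge16$. Let $Y$ have $K$ rows and columns indexed by cells. Then $M\Phi=Y$ has a solution with
\[
\|\Phi\|_\star\lesssim\frac{\sqrt\mu\,\|Y\|}{\lambda}\,\Omega ,
\]
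where $\Omega=m^{(d-1)/2}$. If $\mu\lambda\ge1/8$, we may instead take $\Omega=L\,\ell(m)^\rho$.
\end{lemma}

\begin{proof}
We begin with the second assertion. Put $H=128(q+1)^2$ and $\Theta=H\mu\,\ell(m)^{ad-1}$. We claim that every $Z=M^TW$ with $\|Z\|\le\sqrt\lambda$ can be split as
\begin{equation}\label{eq:step}
Z=\Phi_0+E,\qquad\|\Phi_0\|_\star\le\sqrt\Theta,\qquad\|E\|\le\tfrac12\sqrt\lambda .
\end{equation}
Since $\lambda W^TW\preceq Z^TZ$, we have $\|W\|\le1$, so every row of $Z$ has norm at most $1$.

Call $\Gamma$ \emph{heavy} for row $i$ if $\sum_{Q\subset\Gamma}Z_{iQ}^2>\Theta\side\Gamma$. Let $T_\Gamma$ be the set of rows for which $\Gamma$ is a maximal heavy cube. The blocks $T_\Gamma\times\Gamma$ are disjoint. Let $E$ agree with $Z$ on these blocks and vanish elsewhere. Each row of $\Phi_0=Z-E$ vanishes on all its heavy cubes, so $\|\Phi_0\|_\star^2\le\Theta$.

To bound $E$, fix a side length $k$, and put $g=k^d$ and $\theta=\Theta k$. Let $E_k$ consist of the blocks with $\side\Gamma=k$. If $k>\ell(m)$, then $\ell(m)=\mu^{-1/(ad)}$ and $\theta>H>1$, so $E_k=0$. Otherwise $\theta\ge H\mu g^a$.

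Fix $\Gamma$ of side $k$, write $T=T_\Gamma$, and let $W_\Gamma$ be the $g$ columns of $W$ in $\Gamma$. The matrix $W_\Gamma W_\Gamma^T$ is a positive contraction of rank at most $g$. Hence \eqref{eq:kyfan} gives
\[
\theta|T|\le\operatorname{tr}\big(M_TM_T^TW_\Gamma W_\Gamma^T\big)\le2g+2\mu g^a|T|\le2g+\tfrac12\theta|T| .
\]
Thus $|T|\le4g/\theta$. By \eqref{eq:kyfan} for the largest eigenvalue, the block $M_T^TW_\Gamma$ has squared norm at most $2+8\mu g/\theta$.

A row of norm at most $1$ belongs to at most $1/\theta$ of the sets $T_\Gamma$ with $\side\Gamma=k$. Applying Cauchy--Schwarz in each row, we obtain
\[
\|E_kx\|_2^2\le\frac1\theta\sum_{\side\Gamma=k}\|M_{T_\Gamma}^TW_\Gamma x_\Gamma\|_2^2
\le\Big(\frac2\theta+\frac{8\mu g}{\theta^2}\Big)\|x\|_2^2\le\frac4{H\mu}\|x\|_2^2 .
\]
The last step uses $\theta\ge H\mu g^a$ and $a\ge1/2$. Summing over the $q+1$ side lengths gives $\|E\|\le(32\mu)^{-1/2}\le\sqrt\lambda/2$, which proves \eqref{eq:step}.

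Now start from $Z_0=M^T(MM^T)^{-1}Y$, which satisfies $MZ_0=Y$ and $\|Z_0\|\le\|Y\|/\sqrt\lambda$. Split $Z_p=\Phi_p+E^{(p)}$ by the rescaled form of \eqref{eq:step}, and set $Z_{p+1}=M^T(MM^T)^{-1}ME^{(p)}$. Then
\[
MZ_p=M\Phi_p+MZ_{p+1},\qquad\|Z_{p+1}\|\le\tfrac12\|Z_p\|,\qquad\|\Phi_p\|_\star\le\sqrt{\Theta/\lambda}\,\|Z_p\| .
\]
The sum $\Phi=\sum_p\Phi_p$ solves $M\Phi=Y$ and has $\|\Phi\|_\star\le2\sqrt\Theta\,\|Y\|/\lambda$, as required.

The first assertion is the argument of \cite{lv}, applied to each column. Let $z=M^Tw$ with $\|z\|_2\le\sqrt\lambda$, and let $T=\{i:z_i^2>4\mu\}$. Then $4\mu|T|\le\|z_T\|_2^2\le2+2\mu|T|$, so $\|z_T\|_2^2\le4\le\lambda/4$. The same iteration gives a solution with entries at most $4\sqrt\mu\,\|Y\|/\lambda$ in absolute value. Finally, $\|\Phi\|_\star\le m^{(d-1)/2}\max|\Phi_{iQ}|$.
\end{proof}

\begin{lemma}[Cancelling cells]\label{lem:cancel}
Suppose that $2^{d+8}\mu KL\le m^d\le N$. There are a family $\cQ_1$, containing one cell from each level-$(q-1)$ cube, and vectors $\phi_Q\in\mathbb R^N$ for $Q\in\cQ_1$, with the following properties. Each $\phi_Q$ vanishes on all cells of $\cQ_1$, and $A\phi_Q=A\one_Q$. The matrix $\Phi$ with these columns, and zero columns for the other cells, satisfies
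\begin{equation}\label{eq:Phi}
\|\Phi\|_\star\lesssim1+\sqrt L\Big(\frac KN+\frac{\mu K}{m^d}\Big)\Omega .
\end{equation}
Here $\Omega=m^{(d-1)/2}$, and if $\mu\ge K/N$ we may instead take $\Omega=L\,\ell(m)^\rho$.
\end{lemma}

\begin{proof}
We first note that any sum $X$ as in (T1) satisfies
\begin{equation}\label{eq:ridge}
X\succeq\tfrac12\E X-4rL\,I
\end{equation}
with probability at least $3/4$. To see this, put $t=8rL$ and conjugate $X+tI$ by $(\E X+tI)^{-1/2}$. Regard $tI$ as a sum of many small deterministic terms. The summands then have norm at most $r/t$ and the sum has mean $I$. By (T1) with $\delta=1/2$, the failure probability is at most $Ke^{-L}\le1/4$.

Choose the cells of $\cQ_1$ independently and uniformly. Let $M$ consist of the columns of $A$ for pixels outside these cells. Let $V$ have the columns $A\one_Q$, and split it into $V_1$, for $Q\in\cQ_1$, and $V_2$, for the other cells. Both $MM^T$ and $V_2V_2^T$ are sums of independent terms indexed by the level-$(q-1)$ cubes. Their means are $(1-2^{-d})AA^T$ and $(1-2^{-d})VV^T$. By \eqref{eq:kyfan}, their terms have norms at most $2+2^{d+1}\mu b$ and $r=2^{d+1}b(1+\mu b)$, respectively.

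Fix a choice for which \eqref{eq:ridge} holds for both sums. The hypotheses on $N$ and $m$ give
\[
MM^T\succeq\frac N{8K}I,\qquad V_1V_1^T\preceq VV^T\preceq3(V_2V_2^T+\tau^2I),\quad\text{where }\tau^2=4rL .
\]
Let $U=[V_2\ \ \tau I]$. The matrix $U^T(UU^T)^{-1}V_1$ has norm at most $\sqrt3$. Its two row blocks give
\[
V_1=V_2Z_1+\tau Z_2,\qquad\|Z_1\|,\|Z_2\|\le\sqrt3 .
\]
Let $B$ have the columns $\one_Q$ for $Q\notin\cQ_1$, so that $V_2Z_1=ABZ_1$. Each row of $BZ_1$ is zero or a row of $Z_1$, so $\|BZ_1\|_\star\le\sqrt3$.

Apply Lemma~\ref{lem:spread} with $\lambda=N/(8K)$ to $Y=\tau Z_2$, padded with zero columns. Extend the solution by zero rows, set its columns outside $\cQ_1$ to zero, and add $BZ_1$. This gives $\Phi$. The bound \eqref{eq:Phi} follows from $\tau\sqrt\mu\lesssim\sqrt L\,(1+\mu b)$.
\end{proof}

Call a family $D$ of cells \emph{thin} if it has at least $2^{-d}m^{d-1}$ members, has at most one member in each level-$(q-1)$ cube, and is covered by at most $2^{j(d-1)}$ level-$j$ cubes for every $j\le q$.

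\begin{lemma}[A random boundary]\label{lem:cantor}
For $\cQ_1$ and $\Phi$ as above, there are a thin family $D\subset\cQ_1$ and signs $\xi_Q\in\{-1,1\}$ such that
\[
\Big\|\sum_{Q\in D}\xi_Q\phi_Q\Big\|_\infty\lesssim L^{3/2}\|\Phi\|_\star .
\]
\end{lemma}

\begin{proof}
Normalize $\|\Phi\|_\star=1$. Starting from $[0,1]^d$, let each surviving cube keep either its left or its right half in the first coordinate, by an independent fair coin. The $2^{d-1}$ children in that half survive. Continue to level $q$, and let $D$ be the surviving cells in $\cQ_1$. Exactly $2^{j(d-1)}$ cubes survive at level $j$. Also $|D|$ is binomial with parameters $(m/2)^{d-1}$ and $1/2$. So $D$ is thin with probability at least $1/2$.

Fix a row $i$, and let $x_\Gamma=\side\Gamma^{-1}\sum_{Q\subset\Gamma}\Phi_{iQ}^2\in[0,1]$. Let $W_\Gamma$ be the sum of $\Phi_{iQ}^2$ over the surviving cells in $\Gamma$, given that $\Gamma$ survives. Define $\eta_0=1/q$ and $\eta_{k+1}=\eta_k+\eta_k^2/2$. We claim that
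\[
\E e^{\eta_0W_\Gamma}\le e^{\eta_kx_\Gamma}\qquad\text{when }\side\Gamma=2^k .
\]
This is an equality for $k=0$. For a cube $\Gamma$ of side $2^{k+1}$, the values $x_{\Gamma'}$ of its children add up to $2x_\Gamma$. Their sum over the kept half is therefore $x_\Gamma\pm\delta$ with equal probabilities, where $0\le\delta\le x_\Gamma\le1$. By independence and induction,
\[
\E e^{\eta_0W_\Gamma}\le e^{\eta_kx_\Gamma}\cosh(\eta_k\delta)\le e^{\eta_{k+1}x_\Gamma},
\]
which proves the claim.

Since $1/\eta_{k+1}\ge1/\eta_k-1/2$, we have $\eta_q\le2/q\le2$. Markov's inequality and a union bound show that, with probability at least $3/4$, every row satisfies
\[
\sum_{Q\in D}\Phi_{iQ}^2\le q\,(2+\log 4N)\lesssim L^2 .
\]
Fix a thin $D$ with this property. Hoeffding's inequality for random signs and a second union bound finish the proof.
\end{proof}

\begin{lemma}[Membership in the class]\label{lem:class}
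Let $D$ be thin and $0<h\le\min\{1,c_2\}m^{1-\kappa}$. Suppose that $f$ is identically $h$ or identically $-h$ on each cell of $D$, and takes values in $[-1,0]$ elsewhere. Then $f\in\cD$.
\end{lemma}

\begin{proof}
The set $S^*$ is a union of cells of $D$. For $j\le q$, its closure meets at most $3^d2^{j(d-1)}$ closed level-$j$ cubes. For $j>q$, its boundary lies in at most $2dm^{d-1}$ faces of cells, and each face meets at most $2(2^{j-q}+2)^{d-1}$ closed level-$j$ cubes. The total is at most $4^d2^{j(d-1)}$. This proves (a).

For $j\ge q$ we have $S_j^*=S^*$. For $j<q$, the set $S^*$ fills at most a fraction $2^{-d}$ of any level-$j$ cube. So $S_j^*$ is empty, and its loss is at most $h/m\le c_2m^{-\kappa}$. This proves (b).
\end{proof}

\paragraph{The interference term.}
Take $D$ and $\xi$ from Lemma~\ref{lem:cantor}, and let $\Lambda\ge\max\{1,\|\Phi\|_\star\}$. The vector $v=\sum_{Q\in D}\xi_Q(\one_Q-\phi_Q)$ lies in the kernel of $A$ and equals $\xi_Q$ on each $Q\in D$. Let
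\[
h=c\min\{m^{1-\kappa},L^{-3/2}\Lambda^{-1}\},
\]
with $c$ small enough that Lemma~\ref{lem:class} applies and $|hv|\le1/2$ outside $D$. Define pixelwise constant functions by $f_\pm=\pm hv$ on $D$ and $f_\pm=-\frac12\pm hv$ elsewhere.

Both functions belong to $\cD$, and $A\f_+=A\f_-$. They have opposite signs on $D$, so every set $S$ satisfies $\varepsilon(S,f_+)+\varepsilon(S,f_-)\ge h|D|m^{-d}$. Hence
\begin{equation}\label{eq:master}
\cR(A)\gtrsim\frac1m\min\{m^{1-\kappa},L^{-3/2}\Lambda^{-1}\}.
\end{equation}

For part (ii), let $m$ be the least power of two with $m^d\ge2^{d+8}\mu KL$. Then $m^d\le N$, and \eqref{eq:Phi} allows $\Lambda\asymp m^{(d-1)/2}$. Substitution in \eqref{eq:master} proves (ii). If $\kappa\ge(d+1)/2$, then $m_*=(\mu K)^{1/d}$, so this also gives the second term in (i).

Suppose next that $\mu\ge K/N$. Let $m$ be the least power of two with $m^d\ge2^{d+8}Lm_*^d$. Lemma~\ref{lem:cancel} applies because $\mu K\le m_*^d\le K$. We have $K/N\le\mu\le\mu K/m_*^d$ and $\ell(m)^\rho\lesssim\sqrt L\,\ell(m_*)^\rho$. Using $\psi(m_*)\ge\mu K$ in \eqref{eq:Phi}, we get
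\[
\|\Phi\|_\star\lesssim1+L^2\mu K\,m_*^{-d}\,\ell(m_*)^\rho\lesssim L^2m_*^{\kappa-1}.
\]
Now \eqref{eq:master} gives $\cR(A)\gtrsim L^{-7/2}m^{-\kappa}\gtrsim L^{-7/2-\kappa/d}m_*^{-\kappa}$.

\paragraph{The noise term.}
Let $m$ be the least power of two with $m\ge2m_\sigma$, and suppose first that $m^d\le N$. Take any thin $D$; the construction in Lemma~\ref{lem:cantor} shows that one exists. Consider the functions $h\sum_{Q\in D}\xi_Q\one_Q$ for all choices of signs, where $h=\frac13\min\{1,c_2\}m^{1-\kappa}$. They belong to $\cD$.

Changing one sign moves the mean of $y$ by a vector of squared norm at most $8h^2N^2/(Km^d)\le\sigma^2$. The two laws of $y$ are thus within total variation distance $1/2$. Assouad's argument \cite{tsy}, which averages over the signs one cell at a time, gives
\[
\cR(A)\ge\tfrac14h|D|m^{-d}\gtrsim m_\sigma^{-\kappa}.
\]

In the remaining case, $\sigma=0$ or $m^d>N$, there is nothing to prove if $\sigma=0$. Otherwise $m_\sigma\gtrsim N^{1/d}$, and it suffices to show $\cR(A)\gtrsim N^{-\kappa/d}$. Take a thin family $D$ of pixels, so that $m=N^{1/d}$, and halve each of its pixels in the first coordinate. Let $f$ equal $h$ on the left halves, $-h$ on the right halves and $0$ elsewhere, with $h=\min\{1,c_2\}(2m)^{1-\kappa}$.

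The level set of either $f$ or $-f$ is a union of $|D|$ boxes, one in each pixel of $D$. The count in Lemma~\ref{lem:class} gives (a): for $j>q$, each box is covered as before, with faces no larger than those of a pixel. For $j\le q$ the set $S_j^*$ is empty, with loss at most $h/(2m)\le c_2(2m)^{-\kappa}$, and for $j>q$ it equals the level set. So $\pm f\in\cD$. Both have pixel vector zero, and therefore $\cR(A)\gtrsim h/m\gtrsim N^{-\kappa/d}$. \qed

\subsection{Proof of Proposition~\ref{prop:signs} (Random signs)}
Let $P$ be the projection onto the row space of a nearly tight matrix. Then $\sum_jP_{ij}^2=P_{ii}\le2K/N$. After the columns are multiplied by signs $\xi_j$, the new projection $P'$ sends the all-ones vector $\one$ to the vector with entries $\xi_i\sum_jP_{ij}\xi_j$. By Hoeffding's inequality, $\|P'\one\|_\infty\le1/2$ except with probability $2Ne^{-N/(16K)}$.

On this event, $v=\frac{2t}3(\one-P'\one)$ lies in the kernel and has all its entries in $[t/3,t]$. The functions $\pm v$ belong to $\cD$ and generate the same data. Their level sets are the whole cube and the empty set, so the two losses of any set add up to at least $t/3$.

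A normalized Gaussian matrix has independent columns that are uniform on the sphere. Its law is invariant under sign changes, and by (T1) it is nearly tight except with probability $2Ke^{-cN/K}$. The two failure probabilities add up to at most $1/N$ for large $C_0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (Masked binning)}\label{sec:upper}
We return to the notation of Section~\ref{sec:design}.

\paragraph{The construction is well defined.}
The hypothesis gives $\nu K\ge1$, so $j_0\ge0$. At a masked level, the definitions and \eqref{eq:masked} give
\begin{equation}\label{eq:sizes}
g_j^a\le1/\mu,\qquad2^{jd}\le\nu Kg_j^a,\qquad\omega_j^2\le\nu g_j^{a-1}.
\end{equation}
A group has $Ng_j2^{-jd}\ge Ng_j^{1-a}/(\nu K)$ pixels, so $T_\Gamma$ can be chosen. There are at most $2\cdot2^{qd}\le2\nu K/\mu\le K/10$ binning and masked rows, and $q\le L$. The squared norm of any column, restricted to these rows, is at most
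\[
\beta^2+2\sum_j(\alpha^2+\omega_j^2g_j)\le5L\nu/\mu\le1/10 .
\]
Hence $K'\ge0.9K$ and $w_i^2\in[0.9,1]$.

\paragraph{Near tightness.}
Write $A=F_0+F_1+X$. Here $F_0$ holds the binning rows, $F_1$ holds the vectors $\alpha\one_Q$, and $X$ holds the masks and filler rows. The entries of $X$ are centered and uncorrelated.

The matrix $F_0F_0^T+\E XX^T$ is diagonal. Its entries equal $N/K$ in the binning and masked rows, and lie in $[0.9,1.12]\,N/K$ in the filler rows. Moreover,
\[
\|F_0\|^2=\frac NK,\qquad\|F_1\|^2\le\sum_{j>j_0}\alpha^2N2^{-jd}\le\frac N{300K}.
\]
So the eigenvalues of $\E AA^T$ lie in $[0.78,1.24]\,N/K$. The columns of $A$ are independent unit vectors. By (T1), \eqref{eq:tight} holds with probability at least $0.9$.

\paragraph{Coherence, for $a=1/2$.}
Fix two distinct columns. The matrix $F_0+F_1$ contributes at most $(L+1)\nu$ to their inner product. The rest of the contribution of the masked rows is a sum of independent centered terms, one per row. By \eqref{eq:sizes}, the squares of the bounds on these terms add up to at most
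\[
3\sum_j(2\alpha^2\omega_j^2+g_j\omega_j^4)\le9L\nu^2 .
\]
Given the masks, the filler rows contribute a sum of $K'$ independent signs with coefficients at most $1/K'$. Hoeffding's inequality and a union bound give $\mu(A)\lesssim L\nu+\sqrt{L/K}$ with probability at least $0.9$. For large $C_1$ and $C_0$, this implies $\mu(A)\le\mu$.

\paragraph{Restricted isometry, for $a=1$.}
Here $g_j\le s$ and $\omega_j^2\le\nu$. Let $x$ be an $s$-sparse unit vector. Cauchy--Schwarz at each level gives $\|(F_0+F_1)x\|_2^2\le(L+1)\nu s$.

Apply (T2) with a union bound over the groups and the at most $N^s$ choices of columns. With probability at least $0.9$, every submatrix formed by at most $s$ columns of the masks of one group has squared norm $O(\nu sL)$. The groups of one level use disjoint pixels, so all masks together contribute $O(\nu sL^2)$ to $\|Ax\|_2^2$.

The binning and masked rows therefore contribute at most $0.1$ when $C_1$ is large. By (T3), with probability at least $0.9$ the filler rows contribute between $0.81$ and $1.1$ for all such $x$. This proves the RIP. In both cases $A\in\cA_a(\mu)$ with positive probability, and we now fix such a realization.

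\paragraph{Estimation error.}
For a cube $Q$ of level $j\le j_0$, the error $\widehat I_Q-I_Q$ is centered Gaussian with standard deviation $\sigma\sqrt K/(N2^{jd/2})$. At a masked level it is the sum of a bias $e_Q=(X\f)_Q/(\alpha N)$ and a centered Gaussian with standard deviation $O(1/(\sqrt\nu N))$. Since $\ell_j^\rho\le\mu^{-1/2}$ and $N\ge KL$, this standard deviation is $O(u_j/\sqrt L)$.

We have $\|X\|\le\|A\|+\|F_0\|+\|F_1\|\le3\sqrt{N/K}$. The masks of one group see only $t_j$ entries of $\f$, each at most $1$ in absolute value. Therefore
\[
\sum_{Q\subset\Gamma}e_Q^2\le\frac{9Nt_j}{K\alpha^2N^2}\lesssim\frac{g_j^{1-a}}{(\nu K)^2}=u_j^2\ell_j^{d-1}.
\]
Any $k$ level-$j$ cubes in $\Gamma$ thus have total absolute bias
\[
O\big(u_j(k\ell_j^{d-1})^{1/2}\big)=O\big(u_j(k+\ell_j^{d-1})\big).
\]
If such a cube is a leaf of a tree, then $\Gamma$ is a node of that tree.

Except with probability $N^{-\kappa}$, all the Gaussian errors are at most $O(\sqrt L)$ times their standard deviations. On that event, for large $C_2$, every tree satisfies
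\[
\sum_{\text{leaves }Q}|\widehat I_Q-I_Q|\le\pen(\cT).
\]
The definition of $\widehat S$ then gives, for every tree $\cT$ and every union $S$ of its leaves,
\begin{equation}\label{eq:oracle}
\varepsilon(\widehat S,f)\le\varepsilon(S,f)+2\,\pen(\cT).
\end{equation}

\paragraph{Choice of the comparison tree.}
Let $2^r$ be the largest power of two not exceeding $\min\{2^q,m_\sigma\}$. Build $\cT$ by splitting each cube of level less than $r$ whose closure meets $\partial S^*$. Then $S_r^*$ is a union of leaves, and $k_j\lesssim2^{j(d-1)}$ by (a).

The first sum in the penalty is at most a constant times
\[
L^{3/2}\,2^{r(d/2-1)}\,\sigma\sqrt K/N\le L^{3/2}m_\sigma^{-\kappa}.
\]
The second is at most a constant times $\sum_{j_0<j\le q}u_j2^{j(d-1)}$. These terms grow by a factor of at least $2^{(d-1)/2}$ at each step, and the last is at most $2^{-q\kappa}$ by \eqref{eq:masked}. The loss never exceeds $1$, so \eqref{eq:oracle} and (b) yield
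\[
\E\,\varepsilon(\widehat S,f)\lesssim2^{-q\kappa}+L^{3/2}m_\sigma^{-\kappa}+N^{-\kappa}.
\]

Finally, $2^q\ge2^{j_0}\gtrsim(\nu K)^{1/d}$. Since \eqref{eq:masked} fails at $j=q+1$, we also have $\psi(2^{q+1})\gtrsim\nu K$, and hence $2^q\gtrsim(\nu/\mu)t_*$. Thus $2^q\gtrsim m_*/L^2$, which gives the stated bound. The full tree has $O(K)$ nodes, which gives the running time. \qed

\section{Conclusion}
For fixed, nearly tight frames in the range of Corollary~\ref{cor:sharp}, coherence and the RIP determine how well the best matrix can estimate a level set, and stronger incoherence makes the answer worse. They do not determine how well a particular matrix performs, since random column signs preserve both and lead to constant risk. A useful guarantee for a given matrix must therefore take into account how its rows relate to the geometry of the pixels.

We have not determined the powers of $\log N$, and the results do not cover $N<C_0K\log N$. When $\mu<K/N$ and $\kappa<(d+1)/2$, we prove only the weaker lower bound of Theorem~\ref{thm:lower}(ii). The restriction comes from the operator norm estimate in \eqref{eq:step}, and we do not know whether it is necessary.

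\end{document}
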